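# Counting the Minnows: Power Variance and Optimal Quotas in Stake-Weighted Voting with Gamma Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stake-weighted voting need not give users power in proportion to their stakes. Zhang, Schneider, Wang and Grossi measure the imbalance by the variance of the ratio between a user's Banzhaf index and her stake share, when the $n$ stakes are independent Gamma variables of shape $\alpha$. We show that their formula captures only one component of this variance, and we determine the whole.

For $n\ge3$ and every quota in $(0,1)$, the variance is infinite if $\alpha\le1$. If $\alpha>1$, we give an exact formula and sharp large-$n$ asymptotics, both at fixed quotas and within $O(n^{-1/2})$ of majority. We also prove that the variance relative to the squared mean is then asymptotically minimized at the quotas $\frac12\pm\frac12\sqrt{(\alpha+1)/(n\alpha+1)}$.

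For every $\alpha>0$, we find the asymptotics, in probability, of the variance of the normalized ratios across users. Its minimum over all quotas has order $n^{-4}$. The quota proposed heuristically by Słomczyński and Życzkowski attains this order but not the best constant, and we give a correction that does.

## 1 Introduction

This paper concerns voting power in Proof-of-Stake governance, where a ballot counts in proportion to the stake behind it. We ask how far power strays from stake when stakes are random, and which quota keeps the two closest.

**Context: power under random stakes.** Penrose's limit theorem asserts that, in large majority games, Banzhaf power is nearly proportional to weight. Lindner and Machover [9] proved special cases. It can fail at other quotas [10], and even at majority [8]. For weights uniform on the simplex, Jelnov and Tauman [5] studied expected ratios of power and weight, and Boratyn et al. [1] studied average power as a function of the quota.

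Zhang, Schneider, Wang and Grossi [15], motivated by Cardano's Project Catalyst, consider Gamma stakes. Their main theorem is an integral expression for the *single-agent variance*, the variance of one user's power-stake ratio. Evaluating it numerically, they find well-balanced quotas near $0.4$ and $0.6$ that approach $1/2$ as the electorate grows.

**Problem: the missing variance and the best quota.** The derivation in [15] averages a user's power over the other users' stakes before squaring it. It thereby omits the fluctuations caused by those stakes, and we will see that these usually dominate.

The location of the best quota is an older question. Feix et al. [2] and Słomczyński and Życzkowski [13] argued from a normal approximation that it is close to $(1+\|X\|_2)/2$, where $X$ is the vector of weight shares. The argument is heuristic outside the two-weight toy model of [13]. Grimmett [3] pointed out that the Berry–Esseen theorem is too weak to justify it.

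**Contribution and plan of the paper.** Section 2 fixes the Gamma model. Section 3 proves our main result, Theorem 1, which corrects and extends the main theorem of [15]. It shows that the single-agent variance is finite exactly when $\alpha>1$. In that case it gives the variance exactly, finds its asymptotics, and locates the quotas that asymptotically minimize the relative variance. Section 4 treats the variance across users, which [15] studies by simulation. The results there hold in probability for all $\alpha>0$, including the value fitted to Project Catalyst.

## 2 Preliminaries

### 2.1 Weighted Quota Rules and Voting Power

There are $n\ge3$ agents with stakes $S_i>0$, total stake $T=\sum_iS_i$ and shares $X_i=S_i/T$. A coalition wins if its share is at least the quota $\theta\in(0,1)$. With independent fair coins $\xi_j\in\{0,1\}$, the *Banzhaf index* of agent $i$ is
$$\mathsf B_i=\mathbb P_\xi\Big(\theta-X_i\le\sum_{j\ne i}\xi_jX_j<\theta\Big).$$
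Her *power-stake ratio* and *normalized ratio* are
$$R_i=\mathsf B_i/X_i,\qquad \rho_i=R_i\Big/\sum_j\mathsf B_j.$$
Note that $\sum_jX_jR_j=\sum_j\mathsf B_j>0$ and $\sum_jX_j\rho_j=1$.

### 2.2 Distributional Assumptions

Throughout, $S,S_1,\dots,S_n$ are independent Gamma variables with fixed shape $\alpha>0$ and scale $1$. Then $X$ is Dirichlet and independent of $T\sim\Gamma(n\alpha)$. Also, $X_1\sim\mathrm{Beta}(\alpha,(n-1)\alpha)$ is independent of the Dirichlet vector $(X_2,\dots,X_n)/(1-X_1)$. We write
$$b=\alpha(\alpha+1),\qquad \sigma=\|X\|_2,\qquad \sigma_n^2=\mathbb E\sigma^2=\frac{\alpha+1}{n\alpha+1},$$
$$u=2\theta-1,\qquad z=u/\sigma_n,\qquad\zeta=u/\sigma .$$
We put $Y=S^2/b$ and $\kappa_0=\mathbb EY^2=(\alpha+2)(\alpha+3)/b$. The standard normal variable is $\mathcal N$, and its density is $\varphi$. For even $k$ we have $\varphi^{(k)}=\mathrm{He}_k\,\varphi$, where the Hermite polynomials satisfy
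$$\mathrm{He}_2(x)=x^2-1,\qquad \mathrm{He}_4(\pm1)=-2,\qquad \mathrm{He}_6(\pm1)=16.$$

Positive constants $c,C$ may depend on $\alpha$ and on other fixed parameters. "W.h.p." means with probability tending to $1$. A random quantity is $\tilde O(b_n)$ if, for all $\epsilon,K>0$, its modulus is at most $n^\epsilon b_n$ outside an event of probability $O(n^{-K})$. A *uniform* estimate uses one event for all parameter values. The Markov and Marcinkiewicz–Zygmund inequalities give
$$\max_iS_i=\tilde O(1),\qquad \frac1n\sum_iS_i^k=\mathbb ES^k+\tilde O(n^{-1/2})\quad(k=1,2,\dots).\tag{1}$$

**Lemma 1.** *Let $D=\sigma^2/\sigma_n^2-1$. Then $D=\tilde O(n^{-1/2})$, and $\sqrt nD$ converges to $\sqrt{2/b}\,\mathcal N$ in distribution and with all moments.*

*Proof.* With bars denoting sample means,
$$1+D=\Big(1+\frac1{n\alpha}\Big)\frac{\overline{S^2}/b}{(\overline S/\alpha)^2}.$$
The first claim follows from (1). The delta method gives a normal limit with variance $\operatorname{Var}(Y-2S/\alpha)=2/b$.

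If both sample means are within a factor $2$ of their expectations, then $|D|\le C(|\overline S-\alpha|+|\overline{S^2}-b|+1/n)$. The complementary event has probability $O(n^{-K})$ for every $K$, and $|D|\le n$ always. So every moment of $\sqrt nD$ is bounded. ∎

### 2.3 Measuring Power Imbalances

**Definition 1.** The *single-agent variance* is $V_n(\theta)=\operatorname{Var}(R_1)$. The *relative variance* is $C_n(\theta)=V_n(\theta)/(\mathbb ER_1)^2$.

As noted in [15], $V_n$ can be small merely because everybody has little power. We therefore compare quotas by $C_n$.

**Definition 2.** The *within-vector variance* of a stake profile is
$$W_n(\theta)=\frac1n\sum_i(\rho_i-\bar\rho)^2=\frac1{2n^2}\sum_{i,j}(\rho_i-\rho_j)^2.$$

The experiments of [15] average this quantity over profiles. The expression in their main theorem is $\operatorname{Var}(\mathbb E[R_1\mid X_1])$, because it has $\mathbb E[\mathsf B_1\mid X_1]^2$ in place of $\mathbb E[\mathsf B_1^2\mid X_1]$. The following example shows the effect.

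**Example 1.** Let $n=3$, $\alpha=1$ and $\theta=1/2$, so that $X_1$ has density $2(1-x)$. Given $X_1=x<1/2$, no agent holds a majority with probability $x/(1-x)$, and then $\mathsf B_1=1/2$. Otherwise $\mathsf B_1=0$. These values of $x$ contribute $\int_0^{1/2}dx/(2x)=\infty$ to $\mathbb ER_1^2$. They contribute only $\frac12\log2$ to the corresponding term in [15].

## 3 On the Single-Agent Variance

### 3.1 Main Result

For $p\in\{1,2\}$ and $t,a\in\mathbb R^p$, let $F(t,a)=\big(1-\mathrm i\sum_kt_k(a_k-\theta)\big)^{-\alpha}$, using the principal branch. Average it over the unit cube and over the corners of the cube:
$$A_p(t)=\int_{[0,1]^p}F(t,a)\,da,\qquad \chi_p(t)=2^{-p}\sum_{a\in\{0,1\}^p}F(t,a).$$
For $-\frac1{2\theta}<\ell<\frac1{2(1-\theta)}$, let
$$m(\ell)=\tfrac14\Big[(1-2\ell(1-\theta))^{-\alpha}+2(1-\ell(1-2\theta))^{-\alpha}+(1+2\ell\theta)^{-\alpha}\Big].$$

**Theorem 1.** *Let $n\ge3$ and $\theta\in(0,1)$.*

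**(a)** *For real $p\ge1$, $\mathbb ER_1^p$ is finite if and only if $p<\alpha+1$. In particular, $V_n(\theta)=\infty$ whenever $\alpha\le1$.*

*In the remaining parts, assume $\alpha>1$.*

**(b)** *The integrals $I_p=(2\pi)^{-p}\int_{\mathbb R^p}A_p\,\chi_p^{\,n-1}\,dt$ converge absolutely, and*
$$V_n(\theta)=(n\alpha-1)(n\alpha-2)\,I_2-(n\alpha-1)^2I_1^2 .$$

**(c)** *For fixed $\theta\ne1/2$, we have $\gamma:=\min m<1$ and $V_n(\theta)\sim K_\theta\,n\gamma^n$, with $K_\theta>0$ given in (4). The relative variance grows exponentially in $n$.*

**(d)** *Uniformly for $z=(2\theta-1)/\sigma_n$ in any bounded set, $\mathbb ER_1\sim2\varphi(z)/\sigma_n$ and*
$$V_n(\theta)\sim\frac{e^{-z^2}}{\pi(\alpha+1)^2}\left[(z^2-1)^2+\frac1{\alpha(\alpha+1)n}\right].$$

**(e)** *Over all quotas,*
$$\inf_{0<\theta<1}C_n(\theta)\sim\frac1{2\alpha^2(\alpha+1)^2n^2}.$$
*A deterministic sequence $\theta_n$ satisfies $C_n(\theta_n)\sim\inf_\theta C_n(\theta)$ if and only if*
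$$\Big|\theta_n-\frac12\Big|=\frac12\sqrt{\frac{\alpha+1}{n\alpha+1}}+o(1/n).$$

We first outline the argument. For (a)–(c), we write $\mathsf B_1^2$ as the probability of being pivotal for two independent coalitions. This turns $\mathbb ER_1^2$ into a functional of a planar random walk (Section 3.2). For (d) and (e), we expand all Banzhaf indices in a typical profile (Section 3.3). Section 3.4 combines these results.

Exponential tilting and Edgeworth expansion are classical tools [11]. We also use the randomness of the weights to suppress high Fourier frequencies, an idea that appears in the work of Klartag and Sodin [7].

### 3.2 Deriving the Moments

Let $J=[\theta-1,\theta)$ and $Z=\sum_{j\ge2}(\xi_j-\theta)S_j$. Agent $1$ is pivotal exactly when $Z\in S_1J$. If $\alpha\ge1$, conditioning on everything except $S_2$ shows that $Z$ has a density bounded by $C/\min(\theta,1-\theta)$. Since $\mathsf B_1/S_1=R_1/T$ and $T$ is independent of $R_1$,
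$$\mathbb E[R_1^p]\;\mathbb E[T^{-p}]=\mathbb E[(\mathsf B_1/S_1)^p].\tag{2}$$

**Lemma 2.** *Theorem 1(a) holds, and $\mathbb E[R_1\mid X_1]$ is a bounded random variable. If $\alpha\ge1$ and $1\le p<\alpha+1$, then $\|R_1\|_p=O(n)$ uniformly for $\theta\in[\frac14,\frac34]$.*

*Proof.* As in [15], $\mathbb E[\mathsf B_1\mid X_1=x]$ is the mass that a certain law gives to $[\frac{\theta-x}{1-x},\frac\theta{1-x})$. This law is a mixture of atoms at $0$ and $1$ and of the laws $\mathrm{Beta}(k\alpha,(n-1-k)\alpha)$ for $1\le k\le n-2$. It has a positive continuous density near $\theta$. Hence $\mathbb E[\mathsf B_1\mid X_1=x]/x$ has a finite positive limit as $x\downarrow0$, and so it is bounded.

Every nonzero value of $\mathsf B_1$ is at least $2^{1-n}$, so
$$2^{-(n-1)(p-1)}\mathsf B_1\le\mathsf B_1^p\le\mathsf B_1.$$
Thus $\mathbb ER_1^p$ is finite exactly when $\int_0^{1/2}x^{\alpha-1}x^{1-p}\,dx$ is finite, that is, when $p<\alpha+1$.

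For the last claim, the density bound gives $\mathbb E[\mathsf B_1^p\mid S_1]\le CS_1$. The right side of (2) is then at most $C\,\mathbb ES^{1-p}<\infty$. Jensen's inequality gives $\mathbb ET^{-p}\ge(n\alpha)^{-p}$. ∎

For $p\in\{1,2\}$, let $\mathbf Z_p$ consist of $p$ copies of $Z$ with the same stakes and independent coins. Its characteristic function is $\chi_p^{n-1}$. Define
$$H_p(y)=\mathbb E\big[S^{-p}\mathbf 1\{y\in SJ^p\}\big].$$
For $\alpha>1$, equation (2) becomes
$$\mathbb ER_1=(n\alpha-1)\,\mathbb EH_1(\mathbf Z_1),\qquad \mathbb ER_1^2=(n\alpha-1)(n\alpha-2)\,\mathbb EH_2(\mathbf Z_2).\tag{3}$$

**Proposition 1.** *If $\alpha>1$, then $I_p$ converges absolutely and equals $\mathbb EH_p(\mathbf Z_p)$.*

*Proof.* The function $H_p$ is the density of $S(\theta\mathbf 1-U)$, with $U$ uniform on $[0,1]^p$. Hence $\int H_p(y)e^{-\mathrm it\cdot y}dy=A_p(t)$. Convolving with the centered Gaussian kernel $\phi_\epsilon$ of covariance $\epsilon^2I$ gives
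$$\mathbb E(H_p*\phi_\epsilon)(\mathbf Z_p)=(2\pi)^{-p}\int A_p(t)\chi_p(t)^{n-1}e^{-\epsilon^2|t|^2/2}\,dt.$$
We justify letting $\epsilon\to0$ on both sides. The function $H_p$ is continuous away from $0$, and $\mathbf Z_p\neq0$ almost surely. For $p=1$ it suffices to note that $H_1\le\mathbb ES^{-1}$, that $|A_1|\le1$, and that $\chi_1$ is integrable.

For $p=2$, fix $0<\eta<\min(1,\alpha-1)$. Since $y\in SJ^2$ implies $S\ge|y_1|$,
$$H_2(y)\le|y_1|^{\eta-1}\,\mathbb ES^{-1-\eta}.$$
Gaussian smoothing increases $|y_1|^{\eta-1}$ by at most a constant factor, uniformly in $\epsilon$. (Split the convolution according to whether the new argument has modulus at least $|y_1|/2$.) The density bound gives $\mathbb E|Z|^{\eta-1}<\infty$, so dominated convergence applies on the left.

On the right, suppose that $|t_1|\ge\max(|t_2|,1)$. Integrating $F$ in $a_1$ gives
$$|A_2(t)|\le C|t_1|^{-1-\eta}\sum_{a_1\in\{0,1\}}\int_0^1\Big|a_1-\theta+\frac{t_2}{t_1}(a_2-\theta)\Big|^{-\eta}da_2\le C|t_1|^{-1-\eta},$$
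because $a_1\ne\theta$ and $\eta<1$. By symmetry, $|A_2(t)|\le C(1+|t|)^{-1-\eta}$ for all $t$.

Also, $|\chi_2|^{n-1}\le|\chi_2|$ is bounded by a sum of four terms $C(1+|t\cdot e|)^{-\alpha}$ with $e\neq0$. Rotating coordinates shows that each product is integrable. ∎

Now fix $\theta\ne1/2$. One step of the walk $\mathbf Z_2$ is $\mathbf s=S(\xi-\theta,\xi'-\theta)$, and $m(\ell)=\mathbb Ee^{\ell(\mathbf s_1+\mathbf s_2)}$. The function $m$ is strictly convex and diverges at both ends of its domain. Moreover, $m(0)=1$ and $m'(0)\ne0$. So it has a unique minimizer, which we now call $\ell$, with $\ell\ne0$ and $\gamma=m(\ell)<1$. Put
$$\Sigma=\frac1\gamma\,\mathbb E\big[\mathbf s\mathbf s^{\top}e^{\ell(\mathbf s_1+\mathbf s_2)}\big],\qquad K_\theta=\frac{\alpha^2}{2\pi\gamma\sqrt{\det\Sigma}}\;\mathbb E\left[\Big(\frac{e^{\ell(1-\theta)S}-e^{-\ell\theta S}}{\ell S}\Big)^2\right].\tag{4}$$

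**Proposition 2.** *If $\alpha>1$ and $\theta\neq1/2$ is fixed, then $\mathbb ER_1^2\sim K_\theta n\gamma^n$, and $(\mathbb ER_1)^2=O(\gamma_1^n)$ for some $\gamma_1<\gamma$.*

*Proof.* Let $N=n-1$, and tilt each step by $e^{\ell(\mathbf s_1+\mathbf s_2)}/\gamma$. By symmetry and $m'(\ell)=0$, the tilted step has mean zero and covariance $\Sigma$. Writing $\tilde{\mathbb E}$ for the tilted expectation,
$$\mathbb EH_2(\mathbf Z_2)=\gamma^N\,\tilde{\mathbb E}G(\mathbf Z_2),\qquad G(y)=e^{-\ell(y_1+y_2)}H_2(y).$$
With $r=\max(2\ell(1-\theta),-2\ell\theta)<1$, we have $G(y)\le\mathbb E[S^{-2}e^{rS}\mathbf 1\{y\in SJ^2\}]$. So $G$ is integrable over the plane, and its integral is the expectation in the formula for $K_\theta$. Its integral along any line through $0$ is at most $\sqrt2\,\mathbb E[S^{-1}e^{rS}]<\infty$.

The tilted step lies on three distinct lines, with directions $e_0=(1,1)$, $e_1=(1-\theta,-\theta)$ and $e_2=(-\theta,1-\theta)$. In particular, $\Sigma$ is nonsingular. On line $k$ the step has mass $p_k<1$, and its law there is a mixture of Gamma laws of shape $\alpha$ on rays. Its characteristic function is therefore $\psi=\psi_0+\psi_1+\psi_2$, where
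$$|\psi_k(t)|\le p_k\big(1+c(t\cdot e_k)^2\big)^{-\alpha/2}.$$
The paths with all steps on line $k$ give $\mathbf Z_2$ a density at most $Cp_k^N$ along that line. Their contribution to $\tilde{\mathbb E}G$ is exponentially small.

The remaining paths contribute $\psi^N-\sum_k\psi_k^N$ to the characteristic function. Each of them has two consecutive steps on different lines, so
$$\Big|\psi^N-\sum_k\psi_k^N\Big|\le2N\Big(\sum_k|\psi_k|\Big)^{N-2}\sum_{k<l}|\psi_k\psi_l|.$$
The last sum is integrable because $\alpha>1$. Outside any fixed neighborhood of $0$ we have $\sum_k|\psi_k|\le1-c$, so the integral there is exponentially small. In a small neighborhood of $0$, the terms $\psi_k^N$ are exponentially small and $|\psi(t)|\le e^{-c|t|^2}$.

By Fourier inversion and the substitution $t\mapsto t/\sqrt N$, the remaining paths have a density $g_N$ with
$$Ng_N\le C,\qquad Ng_N(y)\to\frac1{2\pi\sqrt{\det\Sigma}}\quad\text{for every }y.$$
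Dominated convergence and (3) prove the first claim.

For the mean, let $k(s)=\frac12(e^{\ell(1-\theta)s}+e^{-\ell\theta s})$. On the event $Z\in S_1J$ we have $e^{\ell Z+rS_1/2}\ge1$. Hence
$$\mathbb EH_1(Z)\le\mathbb E[S^{-1}e^{rS/2}]\,(\mathbb Ek(S))^N.$$
Since $k(S)$ is not constant, $(\mathbb Ek(S))^2<\mathbb Ek(S)^2=\gamma$. Now apply (3). ∎

### 3.3 Power in a Typical Profile

In this subsection $\alpha>0$ is arbitrary. Let
$$M(w)=\prod_j\cosh(wS_j),\qquad h(x)=\frac{\tanh x}x,\qquad \tau=\frac{\log n}{\sqrt n}.$$

We use Selberg's approximation theorem (see [14]), with the convention $\hat g(t)=\int g(x)e^{-\mathrm itx}dx$. For every bounded interval $I$ and every $L>0$, there are continuous integrable functions $g_-\le\mathbf 1_I\le g_+$ whose Fourier transforms vanish outside $[-L,L]$ and which satisfy $\|g_\pm-\mathbf 1_I\|_1=2\pi/L$.

**Lemma 3.** *Fix $\Lambda\geq0$. Uniformly in $i$, $\theta$ and $\lambda\in[-\Lambda,\Lambda]$, with $w=\lambda+\mathrm it$,*
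$$\frac{\mathsf B_i}{S_i}\,\frac{e^{\lambda uT}}{M(\lambda)}=\frac1\pi\int_{-\tau}^{\tau}h(wS_i)\frac{M(w)}{M(\lambda)}e^{-\mathrm ituT}\,dt+\tilde O(n^{-10}).$$

*Proof.* Fix the stakes and let $U=\sum_{j\ne i}(2\xi_j-1)S_j-uT$, so that $\mathsf B_i=\mathbb P_\xi(-S_i\le U<S_i)$. Tilting the law of $U$ by $e^{\lambda U}$ gives a probability law $\nu$ with characteristic function
$$\psi(t)=e^{-\mathrm ituT}\prod_{j\ne i}\frac{\cosh wS_j}{\cosh\lambda S_j}.$$
We then have
$$\frac{\mathsf B_ie^{\lambda uT}}{M(\lambda)}=\int g\,d\nu,\qquad g(x)=\frac{e^{-\lambda x}\mathbf 1_{[-S_i,S_i)}(x)}{\cosh\lambda S_i},\qquad \hat g(t)=\frac{2\sinh wS_i}{w\cosh\lambda S_i}.$$
The main term of the lemma is therefore $(2\pi S_i)^{-1}\int_{-\tau}^\tau\hat g\psi$.

Take $L=\exp((\log n)^{3/2})$. Selberg's functions satisfy $|\hat g_\pm-\hat{\mathbf 1}_I|\le2\pi/L$, and $|\hat{\mathbf 1}_I(t)|\le2/|t|$. Integrating $g_\pm$ against $\nu$ gives, for every bounded interval $I$,
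$$\Big|\nu(I)-\frac1{2\pi}\int_{-\tau}^\tau\hat{\mathbf 1}_I\psi\Big|\le\frac{2\tau}L+\frac2\tau\int_{\tau<|t|\le L}|\psi|.\tag{5}$$
The superlevel sets of $g$ are intervals, and $0\le g\le2$. So (5) holds for $g$ in place of $\mathbf 1_I$, with the right side doubled.

The identity $|\cosh(x+\mathrm iy)|^2=\cosh^2x-\sin^2y$ gives
$$|\psi(t)|\le\sqrt e\,\Psi(t),\qquad \Psi(t)=\exp\Big(-\frac12\sum_j\frac{\sin^2tS_j}{\cosh^2\Lambda S_j}\Big).$$
This bound does not depend on $i$, $\theta$ or $\lambda$.

The function $t\mapsto\mathbb E[\sin^2(tS)/\cosh^2(\Lambda S)]$ is continuous, positive for $t\neq0$, and of order $t^2$ at $0$. By the Riemann–Lebesgue lemma, it has a positive limit at infinity. It is therefore at least $c\min(t^2,1)$. Using independence and $e^{-x/2}\le1-x/4$ on $[0,1]$, we obtain $\mathbb E\Psi(t)\le e^{-c(\log n)^2}$ for $|t|\ge\tau$.

By Markov's inequality, $\int_{\tau<|t|\le L}\Psi\le1/L$ except with probability at most $2L^2e^{-c(\log n)^2}$. Also, $\min_iS_i\ge L^{-1/2}$ except with probability $O(nL^{-\alpha/2})$. Both probabilities are $O(n^{-K})$ for every $K$. Outside these events, the error after division by $S_i$ is $O(\sqrt{n/L})$. ∎

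We apply the lemma twice, first at $\lambda=0$ and then at the saddle point. Put $a_i=X_i/\sigma$ and $\kappa=\sum_ia_i^4$. By (1), we have $\max_i a_i^2=\tilde O(1/n)$ and $\kappa=\kappa_0/n+\tilde O(n^{-3/2})$.

**Proposition 3.** *Uniformly in $i$ and $\theta$,*
$$\frac\sigma2R_i=f_0-\frac13f_2\,a_i^2+\frac2{15}f_4\,a_i^4+\tilde O(n^{-3}),$$
*where the real numbers $f_k$ do not depend on $i$ and satisfy*
$$f_k=\varphi^{(k)}(\zeta)-\frac\kappa{12}\varphi^{(k+4)}(\zeta)+\tilde O(n^{-2}).$$

*Proof.* Take $\lambda=0$ in Lemma 3 and rescale $t$ by $\sigma T$:
$$\frac\sigma2R_i=\frac1{2\pi}\int_{|t|\le\tau\sigma T}\frac{\tan ta_i}{ta_i}\,e^{-\mathrm it\zeta}\prod_j\cos ta_j\,dt+\tilde O(n^{-9}).$$
By (1), $\tau\sigma T\asymp\log n$ outside an event of probability $O(n^{-K})$ for every $K$. On the range of integration,
$$\frac{\tan ta_i}{ta_i}=1+\frac{t^2a_i^2}3+\frac{2t^4a_i^4}{15}+\tilde O(n^{-3}),$$
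$$\prod_j\cos ta_j=e^{-t^2/2}\Big(1-\frac{\kappa t^4}{12}+\tilde O(n^{-2})\Big).$$
Let $f_k$ be $(2\pi)^{-1}$ times the integral of $(-\mathrm it)^ke^{-\mathrm it\zeta}\prod_j\cos ta_j$ over this range. The first expansion gives the formula for $R_i$. The second gives the formula for $f_k$, since Gaussian tails beyond $c\log n$ are smaller than every power of $1/n$. ∎

**Proposition 4.** *Fix $u_0<1$. There are constants $\Lambda,C$ such that w.h.p. the following holds for all quotas with $|u|\le u_0$. The solution $\lambda_n$ of $\sum_jS_j\tanh(\lambda_nS_j)=uT$ lies in $[-\Lambda,\Lambda]$, and for some $\omega>0$ and all $i$,*
$$|R_i/\omega-h(\lambda_nS_i)|\le C(1+S_i^2)\big(|\lambda_n|n^{-1/2}+n^{-1}\big).$$

*Proof.* Choose $\Lambda$ with $\mathbb E[S\tanh\Lambda S]>\alpha u_0$. The law of large numbers and monotonicity give, w.h.p., $|\lambda_n|\le\Lambda$ and
$$cn\le v:=\sum_j\frac{S_j^2}{\cosh^2\lambda_nS_j}\le Cn.$$
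Also, w.h.p., $\tau\max_j S_j\le1$ and $\sum_jS_j^3\le Cn$.

The third derivative of $\log\cosh$ is bounded on the strip $|\operatorname{Im}x|\le1$. So, for $w=\lambda_n+\mathrm it$ and $|t|\le\tau$,
$$\frac{M(w)}{M(\lambda_n)}e^{-\mathrm ituT}=e^{-vt^2/2}\big(1+O(n\tau^3)\big),\qquad n\tau^3\to0.$$
The integral of this function over $[-\tau,\tau]$ is real by symmetry, and it is positive and of order $n^{-1/2}$. Let $\omega$ be this integral times $TM(\lambda_n)e^{-\lambda_nuT}/\pi$.

On the same strip, $h$ is even and $h''$ is bounded, so $|h'(x)|\le C|x|$. Consequently,
$$|h(wS_i)-h(\lambda_nS_i)|\le CS_i^2|t|(|\lambda_n|+|t|).$$
Insert this in Lemma 3 and integrate against the Gaussian bound. ∎

The next result excludes all quotas far from majority, including those arbitrarily close to $0$ or $1$.

**Proposition 5.** *There are constants $K_0,c>0$ such that w.h.p. $W_n(\theta)\ge cu^4$ for all quotas with $|u|\ge K_0n^{-1/2}$.*

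*Proof.* We distinguish two cases.

**Case $|u|\le1/2$.** Since $|\tanh x|\le|x|$, w.h.p. $|\lambda_n|\ge|u|T/\sum_jS_j^2\ge c|u|$. For $K_0\geq1$, the error in Proposition 4 is therefore at most $C(1+S_i^2)\lambda_n^2/K_0$.

The function $h$ decreases strictly on $[0,\infty)$, and $h(x)=1-x^2/3+O(x^4)$. So if $S_i\le1$ and $2\le S_j\le3$, then
$$h(\lambda_nS_i)-h(\lambda_nS_j)\ge h(\lambda_n)-h(2\lambda_n)\ge c\lambda_n^2.$$
For large $K_0$, this gives $R_i-R_j\ge c\,\omega\lambda_n^2$.

Moreover, $\sum_k\mathsf B_k=\sum_kX_kR_k\le C\omega$, because $h\le1$ on the real line and w.h.p. $\sum_kX_kS_k^2\le C$. Hence $\rho_i-\rho_j\ge cu^2$. W.h.p. such pairs $(i,j)$ form a positive fraction of all pairs, so $W_n\ge cu^4$.

**Case $|u|>1/2$.** Let $\mathcal A$ be the smaller of the families of winning and losing coalitions, and let $\mu=|\mathcal A|/2^n>0$. Hoeffding's inequality gives $\mu\le e^{-u^2/(2\sigma^2)}$.

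Exactly $2^{n-1}\mathsf B_i$ edges of the cube leave $\mathcal A$ in direction $i$, so $\mathsf B_i\le2\mu$. The edge-isoperimetric inequality [4] states that at least $|\mathcal A|\log_2(1/\mu)$ edges leave $\mathcal A$ in total. Thus $\sum_j\mathsf B_j\ge2\mu\log_2(1/\mu)$, and
$$X_i\rho_i\le\frac1{\log_2(1/\mu)}\le8\sigma^2.$$
Since $\sigma^2T\to\alpha+1$ in probability, w.h.p. $\rho_i\le9(\alpha+1)/S_i$ for all $i$. The Gamma law has unbounded support, so w.h.p. a positive fraction of the agents have $\rho_i\le1/2$.

On the other hand,
$$|1-\bar\rho|=\Big|\sum_iX_i(\rho_i-\bar\rho)\Big|\le\sigma\sqrt{nW_n}\le C\sqrt{W_n}.$$
Therefore $c\le\frac1n\sum_i(\rho_i-1)^2\le(1+C^2)W_n$. ∎

### 3.4 Proof of Theorem 1

Part (a) is Lemma 2. Part (b) follows from (3) and Proposition 1. Part (c) follows from Proposition 2.

**Part (d).** We have $\sigma=\sigma_n\sqrt{1+D}$ and $\zeta=z/\sqrt{1+D}$. The heat equation for the Gaussian density gives
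$$\frac{\varphi(\zeta)}{\sqrt{1+D}}=\varphi(z)+\frac D2\varphi''(z)+\frac{D^2}8\varphi^{(4)}(z)+\tilde O(n^{-3/2}).$$
Also, $a_1^2=S_1^2/(bn)+\tilde O(n^{-3/2})$. Proposition 3 thus yields
$$\frac{\sigma_n}2R_1=\varphi(z)-\frac{\kappa_0\varphi^{(4)}(z)}{12n}+\varphi''(z)\Big(\frac D2-\frac{S_1^2}{3bn}\Big)+\varphi^{(4)}(z)\frac{D^2}8+\mathcal E,\tag{6}$$
with $\mathcal E=\tilde O(n^{-3/2})$.

Choose $2<p<\alpha+1$. By Lemmas 1 and 2, $\|\mathcal E\|_p$ is at most polynomial in $n$. Hölder's inequality gives
$$\mathbb E\mathcal E^2\le n^{-5/2}+\|\mathcal E\|_p^2\;\mathbb P(|\mathcal E|>n^{-5/4})^{1-2/p}=O(n^{-5/2}).$$
The formula for the mean follows.

By Lemma 1, the covariance matrix of the pair
$$\Big(\sqrt n\Big(\frac D2-\frac{S_1^2}{3bn}\Big),\ \frac{nD^2}8\Big)$$
tends to $\operatorname{diag}\big(\frac1{2b},\frac1{8b^2}\big)$. So the right side of (6) without $\mathcal E$ has variance
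$$(1+o(1))\,\frac{\varphi(z)^2}{2bn}\Big[(z^2-1)^2+\frac{\mathrm{He}_4(z)^2}{4bn}\Big],$$
uniformly for bounded $z$.

Since $|\mathrm{He}_4(z)^2-4|\le C|z^2-1|$, replacing $\mathrm{He}_4(z)^2$ by $4$ changes the bracket by a factor $1+O(n^{-1/2})$. The variance is then at least $cn^{-2}$, so $\mathcal E$ is negligible. Multiplying by $4/\sigma_n^2\sim4n\alpha/(\alpha+1)$ proves (d).

**Part (e).** By (d), uniformly for bounded $z$,
$$C_n(\theta)\sim\frac1{2bn}\Big[(z^2-1)^2+\frac1{bn}\Big].\tag{7}$$
It remains to show that $C_n(\theta_n)\le An^{-2}$, along any subsequence and for any constant $A$, forces $z$ to be bounded along that subsequence.

Let $\mu_n=\mathbb ER_1$. By exchangeability and Markov's inequality, with probability at least $1/2$,
$$\frac1n\sum_i(R_i/\mu_n-1)^2\le2An^{-2}.$$
On this event, Cauchy–Schwarz gives
$$\Big|\frac1{\mu_n}\sum_j\mathsf B_j-1\Big|=\Big|\sum_jX_j(R_j/\mu_n-1)\Big|\le\sqrt{2A/n}.$$
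Hence $W_n(\theta_n)\le3An^{-2}$ on this event, for large $n$. Proposition 5 now forces $|2\theta_n-1|=O(n^{-1/2})$.

The infimum is therefore governed by (7). It is asymptotically attained exactly when $z^2-1=o(n^{-1/2})$, that is, when $|u|=\sigma_n+o(1/n)$. ∎

### 3.5 Special Cases and Earlier Results

For $\alpha>1$, the variance at majority tends to $1/(\pi(\alpha+1)^2)$. In contrast, the expression in [15] is $O(1/n)$ for bounded $z$. To see this, take conditional expectations in (6) and use
$$\mathbb E[\sigma^2\mid X_1]=X_1^2+(1-X_1)^2\sigma_{n-1}^2,$$
which gives $\|\mathbb E[D\mid X_1]\|_2=O(1/n)$. So the decay of the majority variance reported in [15] is a property of $\operatorname{Var}(\mathbb E[R_1\mid X_1])$, and $V_n$ does not share it. The balanced quotas observed there do survive: for $\alpha=5$ and $n=30$, the formula in (e) gives approximately $0.40$ and $0.60$.

For $\alpha=1$, the uniform model of [5], the proof of the mean formula still works, with $1<p<2$ and an $L^1$ bound on $\mathcal E$. At majority it gives $\mathbb ER_1\sim\sqrt{n/\pi}$, although the variance is infinite.

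## 4 On the Within-Vector Variance

If $\alpha\le1$, then $\mathbb EW_n(\theta)=\infty$ as well. Indeed, $\rho_1\ge R_1/n$, while the largest stakeholder has ratio at most $n$, so $W_n\ge n^{-2}(R_1/n-n)_+^2$. We therefore describe $W_n$ in probability.

### 4.1 Limits and the Optimal Quota

Define
$$q=\frac{4\alpha+6}{9b},\qquad \delta^*=-\frac{4\kappa_0(2\alpha+15)}{15(2\alpha+3)},\qquad q^*=\frac{128\,\kappa_0\,(8\alpha^3+72\alpha^2+202\alpha+165)}{225\,b^2(2\alpha+3)}.$$

**Theorem 2.** *Let $\alpha>0$. The following limits hold in probability as $n\to\infty$.*

**(a)** *Fix $\theta\ne1/2$. Let $\lambda>0$ solve $\mathbb E[S\tanh\lambda S]=\alpha|2\theta-1|$, and put*
$$r_\lambda(s)=\frac{\alpha\tanh\lambda s}{s\,\mathbb E\tanh\lambda S}.$$
*Then $\max_i|\rho_i-r_\lambda(S_i)|\to0$ and $W_n(\theta)\to\operatorname{Var}r_\lambda(S)$. This limit is positive and strictly increasing in $|\theta-1/2|$.*

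**(b)** *Put $\delta=n(\zeta^2-1)$. For every fixed $K$, uniformly over quotas with $|\zeta|\le K$,*
$$\frac{n^4W_n(\theta)}{q(\delta-\delta^*)^2+q^*}\to1.$$

**(c)** *We have $n^4\min_{0<\theta<1}W_n(\theta)\to q^*$, and minimizing quotas satisfy $\delta\to\delta^*$.*

Together with Lemma 1, part (b) compares four natural choices. The second limit below is in distribution.

| Quota | Within-vector variance |
|---|---|
| $\frac12$ | $n^2W_n\to q$ |
| $\frac12(1+\sigma_n)$ | $n^3W_n\Rightarrow(2q/b)\,\mathcal N^2$ |
| $\frac12(1+\sigma)$, from [2, 13] | $n^4W_n\to q^*+q(\delta^*)^2$ |
| $\frac12\big(1+\sigma\sqrt{1+\delta^*/n}\big)$ | $n^4W_n\to q^*$, which is optimal |

Thus, for Gamma stakes and this criterion, the quota of [2, 13] has the optimal order. Since $\delta^*<0$, it is slightly too high. For $\alpha=1$, the last two constants are approximately $92.7$ and $76.3$. (The criterion in [13] is the Euclidean distance between power and weight, rather than the variance of their ratios.)

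Part (a) quantifies the failure of Penrose's limit theorem away from majority, which Lindner and Owen [10] established by counterexamples. Kurz [8] states a related monotonicity for a two-weight family, without a rigorous proof. The saturation of power in $\tanh\lambda s$ is consistent with the order of the maximal influence in a biased halfspace, determined by Keller and Klein [6]. Distortions at supermajority quotas are also studied in [12].

*Proof of Theorem 2.* **(a)** The law of large numbers and monotonicity give $|\lambda_n|\to\lambda$. Since $h$ is even and $xh'(x)$ is bounded on the real line, $\sup_{s>0}|h(\lambda_ns)-h(\lambda s)|\to0$. Proposition 4 and (1) give
$$\max_i|R_i/\omega-h(\lambda S_i)|\to0,\qquad \frac1\omega\sum_j\mathsf B_j\to\frac{\mathbb E[Sh(\lambda S)]}\alpha.$$
This proves the first limit. The second follows from the law of large numbers, as $r_\lambda$ is bounded.

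For monotonicity, let $r=\tanh(\lambda S)/S$ and $g=\partial_\lambda\log r=2S/\sinh(2\lambda S)$. Both are strictly decreasing functions of $S$. We have
$$\operatorname{Var}r_\lambda(S)=\alpha^2\Big(\frac{\mathbb Er}{\mathbb E[Sr]}\Big)^2\Big(\frac{\mathbb Er^2}{(\mathbb Er)^2}-1\Big)>0.$$
Let hats refer to the law of $S$ reweighted by $r/\mathbb Er$. Chebyshev's association inequality gives
$$\partial_\lambda\log\frac{\mathbb Er}{\mathbb E[Sr]}=-\frac{\widehat{\operatorname{Cov}}(S,g)}{\hat{\mathbb E}S}>0,\qquad \partial_\lambda\log\frac{\mathbb Er^2}{(\mathbb Er)^2}=\frac{2\,\widehat{\operatorname{Cov}}(r,g)}{\hat{\mathbb E}r}>0.$$
Finally, $\lambda$ is strictly increasing in $|\theta-1/2|$.

**(b)** For $|\zeta|\le K$, the value $\varphi(\zeta)$ is bounded below, and Proposition 3 gives
$$\frac\sigma2\sum_j\mathsf B_j=\varphi(\zeta)+\tilde O(1/n).$$
Put $Y_i=na_i^2=S_i^2/\overline{S^2}$. Dividing the expansion in Proposition 3 by the last expression gives
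$$n^2\rho_i=c_0-c_*\,(c_1Y_i+c_2Y_i^2)+\tilde O(1/n).$$
Here $c_0$ and $c_*=1+\tilde O(1/n)$ do not depend on $i$, and
$$c_1=\frac\delta3-\frac{n\kappa}{36}\mathrm{He}_6(\zeta),\qquad c_2=-\frac2{15}\mathrm{He}_4(\zeta).$$

We have $n\kappa\to\kappa_0$ and $|\mathrm{He}_4(\zeta)+2|+|\mathrm{He}_6(\zeta)-16|\le C|\delta|/n$. So, uniformly and in probability, $(c_1,c_2)$ differs by $o(1+|\delta|)$ from
$$\Big(\frac\delta3-\frac{4\kappa_0}9,\ \frac4{15}\Big),$$
a vector whose length has order $1+|\delta|$.

The empirical covariance matrix of the pairs $(Y_i,Y_i^2)$ converges to the covariance matrix of $(Y,Y^2)$, which is positive definite. Hence, uniformly and in probability,
$$n^4W_n=(1+o(1))\operatorname{Var}\Big[\Big(\frac\delta3-\frac{4\kappa_0}9\Big)Y+\frac4{15}Y^2\Big],$$
where the variance is over $Y$ alone. The Gamma moments give
$$\operatorname{Var}Y=\frac{4\alpha+6}b,\qquad \operatorname{Cov}(Y,Y^2)=\frac{\kappa_0(8\alpha+20)}b,$$
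$$\operatorname{Var}(Y^2)=\frac{\kappa_0(16\alpha^3+168\alpha^2+632\alpha+840)}{b^2}.$$
Completing the square in $\delta$ yields $q(\delta-\delta^*)^2+q^*$.

**(c)** The minimum exists because, for a given profile, $W_n$ takes finitely many values. By Proposition 5, w.h.p. $n^4W_n\ge cn^2$ whenever $|u|\ge K_0n^{-1/2}$. All other quotas have $|\zeta|\le K_0$, because $\sigma\ge n^{-1/2}$. Apply (b) with $K=\max(K_0,2)$, a range that contains $\delta=\delta^*$ for large $n$. ∎

### 4.2 The Parameters of Project Catalyst

The fit in [15] gives $\alpha\approx0.27$ and an effective quota of about $0.07$. At these values, Theorem 1(a) shows that the single-agent variance is infinite for every $n\ge3$. Theorem 2(a) shows that the within-vector variance converges in probability to a positive constant, so a larger electorate does not restore balance.

The limiting ratio $r_\lambda$ decreases with stake. In this model, a fixed quota other than $1/2$ therefore asymptotically gives large holders less power per unit of stake than small ones. This conclusion assumes Gamma stakes and fair independent votes, and it need not carry over to sparse real-world ballots.

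## 5 Conclusions

Under Gamma stakes, the single-agent variance is finite exactly when $\alpha>1$. In that case we computed it and located the quotas that asymptotically minimize it relative to the squared mean. For every $\alpha>0$, the least within-vector variance of a typical profile has order $n^{-4}$, and an explicit quota attains it asymptotically.

We have not derived sharp asymptotics of $V_n$ for quotas that approach $1/2$ more slowly than $n^{-1/2}$, or that approach $0$ or $1$. We proved only that such quotas are not optimal. Explicit error bounds for small electorates, and stake laws with power-law tails, are natural next steps.
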